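# Low-Rank Non-IID Federated Regression: A √K Barrier for Polynomial Time under Hypergraphic Planted Clique

Claude

*Autonomous unpublished manuscript*

***Abstract*—In non-IID federated learning, every client may have a simple model while the best global model is complicated. For $K$ clients with rank-$\vartheta$ weight matrices and $n$ samples in total, Wei, Li, Liu and Wang state an excess risk bound proportional to $K\vartheta/n$. We ask how far the factor $K$ can be lowered in linear regression with $D$ isotropic features, $C\le D$ outputs and Gaussian noise of variance $\sigma^2$. A one-round spectral algorithm has excess risk $\mathcal O(\sigma^2\vartheta(D+\sqrt{KDC})/n)$. Our main result is a matching conditional lower bound. Under the hypergraphic planted clique conjecture, when $K$ and $C$ grow polynomially with $D$, no polynomial-time learner improves by a fixed power of $D$ on the better of this algorithm and pooled least squares. Without any conjecture, the lower bound holds up to a factor $\mathcal O(\sqrt L)$ for servers that compute degree-$L$ polynomials of arbitrary one-round messages. The barrier is computational: for $K\vartheta\le D$, unlimited computation achieves $\mathcal O(\sigma^2\vartheta D\log(2K)/n)$, and we prove that the logarithm is necessary when $C=D=K\vartheta$. The lower bounds use clients of equal size.**

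***Index Terms*—Federated learning, non-IID, excess risk, low rank, computational lower bound.**

## I. Introduction

Federated learning (FL) [1] fits one global model to data that remain with $K$ clients. When the data are non-IID, each client has its own best model. Structure in these local models need not survive aggregation. For instance, the average of $K$ matrices of rank $\vartheta$ can have rank $K\vartheta$.

Wei, Li, Liu and Wang [2] study this situation through weighted local Rademacher complexity. When every client's weight matrix has rank $\vartheta$, they state the rate $\mathcal O(K\vartheta/n)$. Since $n/K$ is the sample size of one client, this rate promises no gain from recruiting more clients.

**Lack of lower bounds.** The factor $K$ has a natural explanation: a learner that pools the data must fit a model of rank $K\vartheta$. However, the server also knows which client supplied each sample, and may use this to do better. We show that it can, and that the size of the gain depends on its computing power.

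In this paper, we study the question for square loss with isotropic features and Gaussian label noise. The weight matrices are $D\times C$, with $C\le D$, and are unrelated across clients. Identical clients already force excess risk $\sigma^2\vartheta D/n$ in this model, so the issue is the additional dependence on $K$. Table I gives the answer in a representative case.

**Contributions:**

- We prove that, under the hypergraphic planted clique (HPC) conjecture, polynomial-time learners cannot beat $\sigma^2\min\{\vartheta\sqrt{KDC},DC\}/n$ by a fixed power of $D$, when $K$ and $C$ grow polynomially with $D$. We also prove an unconditional version for aggregation rules of low degree.
- We give a one-round algorithm with excess risk $\mathcal O(\sigma^2\vartheta(D+\sqrt{KDC})/n)$. Together with pooled least squares, it shows that the conditional lower bound has the right exponents.
- We show that unlimited computation reduces the factor $K$ to $\log(2K)$ when $K\vartheta\le D$, and that this logarithm cannot be removed when $C=D=K\vartheta$.

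TABLE I. Worst-case excess risk in units of $\sigma^2D/n$, for $\vartheta=1$, $K=C=D$ and clients of equal size.

| Learners | Upper bound | Lower bound |
|---|---|---|
| Pooled loss with any fixed penalty | $K$ | $K$ |
| Polynomial time | $\mathcal O(\sqrt K)$ | $K^{1/2-\varepsilon}$ infinitely often, under HPC |
| Unrestricted | $\mathcal O(\log K)$ | $\Omega(\log K)$ |

### A. Related Work

**Low-rank models in FL.** Reduced-rank regression has a sharp theory for one data source [3]. Applying its guarantees locally, or to pooled data, gives bounds linear in $K$. Recent work treats a low-rank component shared by all clients [4], and the optimization error caused by rank-limited updates [5]. We assume no shared component and place no rank limit on messages.

**Sums of structured signals.** Our target is a weighted sum of signals that are observed separately. The closest statistical work is by Collier, Comminges and Tsybakov [6] and by Collier and Dalalyan [7], where most of the signals vanish. The latter paper finds a gap between its efficient and inefficient estimators, and leaves open whether the gap is inherent. In our problem all signals may be nonzero.

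**Computational barriers.** Hardness from HPC is known for tensor SVD, tensor clustering and tensor PCA [8]–[10]. Lyu and Xia [11] give low-degree evidence of hardness for low-rank Gaussian mixtures. We borrow the embedding of a clique as a tensor spike from [8]–[10], and the conversion of bits to Gaussians from Ma and Wu [12]. Our algorithm adapts tensor unfolding [13]. Our notion of degree is the samplewise degree of [14], with clients as samples; see [15] for low-degree bounds in estimation.

Section II sets up the model. Section III states the bounds, Section IV gives the algorithm, and Section V concludes. The Appendix contains the proofs.

## II. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

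Let $1\le\vartheta\le C\le D$. Client $k$ has $n_k$ samples from
$$y=W_k^T\phi(x)+\sigma\xi,\qquad \xi\sim N(0,I_C),\qquad \operatorname{rank}W_k\le\vartheta .$$
The noise is independent of the features, $\mathbb E[\phi(x)\phi(x)^T]=I_D$ on every client, and $\sigma,\vartheta$ are known. As in [2], the global risk $P\ell_W$ weights client $k$ by $p_k=n_k/n$. For square loss,
$$W^*=\sum_kp_kW_k,\qquad P(\ell_W-\ell_{W^*})=\|W-W^*\|_F^2 .$$

We treat the training features $\Phi_k\in\mathbb R^{n_k\times D}$ as fixed, with $\Phi_k^T\Phi_k=n_kI$. Remark 1 relaxes this condition. The local least-squares solution, multiplied by $\sqrt{n_k}/\sigma$, is
$$Y_k=\Theta_k+Z_k,\qquad \Theta_k=\sqrt{n_k}\,W_k/\sigma,$$
where the $Z_k$ are independent standard Gaussian matrices. The least-squares residuals are independent of $Y_k$ and have a known Gaussian law. Hence the labels and $Y_k$ can be simulated from one another efficiently.

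***Definition 1 (Normalized Risk):*** Let $w_k=\sqrt{p_k}$ and $T=\sum_kw_k\Theta_k=\sqrt n\,W^*/\sigma$. For an estimator $\widehat T$, put
$$r(\widehat T)=\sup_{\max_k\operatorname{rank}\Theta_k\le\vartheta}\mathbb E\|\widehat T-T\|_F^2 .$$
The worst-case expected excess risk of $\widehat W=\sigma\widehat T/\sqrt n$ is then $\sigma^2r(\widehat T)/n$.

Three baselines follow from the classical fact that a Gaussian mean in $\mathbb R^p$ with identity covariance has minimax risk $p$.

- Pooled least squares, $\bar Y=\sum_kw_kY_k$, has $r=DC$.
- Every estimator has $r\ge\vartheta D$. Take a common $W_k$ supported on $\vartheta$ fixed columns.
- Every function of $\bar Y$ has $r\ge D\min\{K\vartheta,C\}$, since $T$ can be any matrix supported on that many columns. Up to an additive constant, the pooled empirical loss depends on the data only through $\bar Y$. Thus no fixed penalty on the global model removes the factor $K$.

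***Definition 2 (Client Degree):*** An estimator has client degree at most $L$ if it is a finite sum of terms, each depending on at most $L$ of the $Y_k$ and square-integrable under every parameter.

Subject to integrability, this includes every degree-$L$ polynomial of locally computed messages. Neither local computation nor message length is restricted. One-shot averaging has client degree one.

***Conjecture 1 (HPC, see [8], [9]):*** Fix $q\ge3$ and $0<\gamma<1/2$. Draw a $q$-uniform hypergraph on $qN$ vertices by including each hyperedge independently with probability $1/2$. No randomized polynomial-time test distinguishes it, with both error probabilities tending to zero, from the same model with a clique planted on $\lceil N^{1/2-\gamma}\rceil$ uniformly chosen vertices.

As is customary in Gaussian reductions, algorithms may use real arithmetic and sample Gaussian variables.

## III. Matching Risk Bounds

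***Theorem 1 (Efficient Upper Bound):*** For arbitrary client sizes, Algorithm 1 satisfies
$$r(\widehat T)\lesssim\vartheta\big(D+\sqrt{KDC}\big).$$

***Theorem 2 (Computational Lower Bound):*** Assume Conjecture 1. Let $K$, $C$ and $\vartheta\le C\le D$ be efficiently computable functions of $D$, with $K=D^{\alpha_1+o(1)}$ and $C=D^{\alpha_2+o(1)}$ for fixed $\alpha_1,\alpha_2>0$. Let the clients have equal size, polynomial in $D$. For every $\varepsilon>0$, no randomized polynomial-time estimator satisfies
$$r(\widehat T)\le D^{-\varepsilon}\min\big\{\vartheta\sqrt{KDC},\,DC\big\}\tag{1}$$
for all sufficiently large $D$.

**Discussion.** Combined with the first two baselines, these theorems identify the polynomial-time rate, under HPC and up to arbitrarily small powers of $D$, as
$$\frac{\sigma^2}{n}\min\big\{\vartheta D+\vartheta\sqrt{KDC},\ DC\big\}.$$

- If $K\le D/C$, heterogeneity costs only a constant factor. Here Algorithm 1 is minimax optimal without any conjecture.
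- If $D/C\le K\le DC/\vartheta^2$, the rate is $\sigma^2\vartheta\sqrt{KDC}/n$. With a fixed number of samples per client, the excess risk decreases as $K^{-1/2}$.
- If $K\ge DC/\vartheta^2$, low local rank gives efficient learners no polynomial advantage over pooled least squares.

The next bound needs no conjecture.

***Theorem 3 (Low-Degree Lower Bound):*** For clients of equal size and $1\le L\le K$, every estimator of client degree at most $L$ satisfies
$$r(\widehat T)\gtrsim\min\big\{\vartheta\sqrt{KDC/L},\,DC\big\}.$$

The last theorem shows that the square root is not an information-theoretic limit. It also shows that some dependence on $K$ remains even with unlimited computation.

***Theorem 4 (Unrestricted Learners):*** If $K\vartheta\le D$, some estimator has $r(\widehat T)\lesssim\vartheta D\log(2K)$. If $C=D=K\vartheta$ and the clients have equal size, every estimator has $r(\widehat T)\gtrsim\vartheta D\log(2K)$.

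***Remark 1 (Generality):*** It suffices that $\frac12I\preceq\Phi_k^T\Phi_k/n_k\preceq2I$. Adding independent Gaussian noise locally converts between this model and ours, changing $\sigma^2$ by a factor of two in each direction. In Theorem 3, the added noise can be averaged out without raising the degree or the risk. The priors in the Appendix satisfy $\|W_k\|_F\le1$ once $n_k\ge\sigma^2\vartheta^2D$, so they do not rely on large weights.

***Remark 2 (Scope):*** The bound of [2] is stated for bounded Lipschitz losses and has no dimension factor. Our theorems concern Gaussian regression, where a dimension factor is unavoidable. What we retain from [2] is the weighted global objective and the separate rank assumption on each client.

***Remark 3 (Proof Novelty):*** Embedding one clique as one spike contributes at most $\sqrt{DC}$ to $\|T\|_F^2$, which does not exceed the trivial lower bound. We therefore hide the unknown spike among about $\vartheta\sqrt K$ spikes generated by the reduction. The learner cannot tell which is which, so its output must correlate weakly with the unknown one. An independent copy of the data turns this correlation into a test. The lower bound in Theorem 4 uses a different construction, in which each client spreads its signal over about $\log K$ scales without exceeding rank $\vartheta$.

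## IV. Algorithm

Local truncation leaves a bias that averaging does not remove. The server finds the directions in which the local biases accumulate, and corrects the average in those directions.

**Algorithm 1** Averaging with spectral correction. Here $h=D+\sqrt{KDC}$.

*Local training on client $k$:*

1. Compute $Y_k$. Draw independent standard Gaussian matrices $\Xi_1,\Xi_2,\Xi_3$, with average $\bar\Xi$, and set $Y_k^{(i)}=Y_k/\sqrt3+\Xi_i-\bar\Xi$.
2. Let $B_k$ be the rank-$\vartheta$ truncated SVD of $Y_k^{(1)}$.
3. Send $B_k$, $R_k=Y_k^{(2)}-B_k$ and $R_k'=Y_k^{(3)}-B_k$.

*Server aggregation:*

4. Form $S=\sum_kR_kR_k^T-KC\,I_D$.
5. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue above $82h$.
6. Output $\widehat T=\sqrt3\sum_kw_k(B_k+\Pi R_k')$.

**Computation.** Each client performs one least-squares fit and one SVD. The server performs one $D\times D$ eigendecomposition.

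**Communication cost.** There is one round. A client may instead send only $Y_k$ and leave the remaining steps to the server. The upload is then the same size as in one round of `FedAvg` [1].

## V. Conclusions and Future Work

In isotropic Gaussian regression with low-rank clients, the factor $K$ is unavoidable for penalized pooled learning until the risk reaches that of ordinary least squares. Client identities allow an efficient learner to reduce it to at most $\sqrt K$, and under HPC the resulting exponents are optimal. At $C=D=K\vartheta$, the optimal factor for unrestricted learners is of order $\log(2K)$.

We have not determined the exact logarithmic behavior for other dimensions, or whether ordinary planted clique suffices for Theorem 2. Strong feature shift and classification losses also remain to be studied.

## Appendix

### Propositions for Random Matrices and Hidden Spikes

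We use three standard facts. A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $bx$ with probability at most $e^{-x^2/2}$. For $p\ge q$, the expected extreme singular values of a standard Gaussian $p\times q$ matrix lie in $[\sqrt p-\sqrt q,\sqrt p+\sqrt q]$ [16]. The unit ball of a $p$-dimensional normed space has a $1/4$-net of size at most $9^p$.

Call a random array $\xi$ *$v$-subgaussian* if $\mathbb Ee^{\langle A,\xi\rangle}\le e^{v\|A\|_F^2/2}$ for all $A$.

***Proposition 1:*** (a) Let $\xi\in\mathbb R^p$ and let $\mathcal G$ be an event. If $\mathbb E[1_{\mathcal G}e^{\langle A,\xi\rangle}]\le c\,e^{v\|A\|^2/2}$ for all $A$, then $\mathbb E[1_{\mathcal G}e^{\|\xi\|^2/(4v)}]\le c\,2^{p/2}$.

(b) A uniformly random $p\times q$ matrix with orthonormal columns is $(3/p)$-subgaussian.

*Proof:* For (a), average the hypothesis over $A\sim N(0,I/(2v))$.

For (b), we use the Gaussian comparison argument of [17]. Write a standard Gaussian $p\times q$ matrix in polar form as $\Gamma=U|\Gamma|$. Then $U$ is uniform and independent of $|\Gamma|$, and $\mathbb E|\Gamma|=\alpha I$ by invariance. Hölder's inequality gives
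$$(pq)^3=(\mathbb E\operatorname{tr}|\Gamma|^2)^3\le(\alpha q)^2\,\mathbb E\operatorname{tr}|\Gamma|^4=(\alpha q)^2pq(p+q+1).$$
Thus $\alpha^2\ge p/3$. Since $U=\mathbb E[\Gamma\mid U]/\alpha$, Jensen's inequality proves the claim. ∎

Theorems 2 and 3 use the following *spike prior* for clients of equal size. Let $\pi$ be a law on triples $(g,\lambda,F)$. Here $g$ is a positive integer, $\lambda>0$, and $F$ is a rank-one matrix with $\|F\|_F=1$ and
$$\mathbb E\langle F,A\rangle^2=\|A\|_F^2/(DC)\quad\text{for all }A.\tag{2}$$
Let $m$ satisfy $mg\le K$ almost surely. Draw $\vartheta m$ independent triples $(g_s,\lambda_s,F_s)$, arranged in $\vartheta$ layers of $m$. Independently in each layer, choose disjoint sets of clients $S_s$, of sizes $g_s$, uniformly at random. Put
$$\Theta_k=\sum_{s:\,k\in S_s}\lambda_sF_s .$$
Every $\Theta_k$ has rank at most $\vartheta$, and $T=\sum_st_sF_s$ with $t_s=\lambda_sg_s/\sqrt K$.

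***Proposition 2:*** Under the spike prior, any estimator with $r(\widehat T)\le r$ satisfies
$$\mathbb E|\langle\widehat T-T,F_1\rangle|\le\sqrt{r\Big(\frac1{\vartheta m}+\frac1{\sqrt{DC}}\Big)} .$$

*Proof:* Permuting the layers, or the spikes within a layer, preserves the prior and leaves every $\Theta_k$ unchanged. Hence all $\langle\widehat T-T,F_s\rangle$ have the same law. If $G$ is the Gram matrix of the $F_s$, then
$$\sum_s|\langle\widehat T-T,F_s\rangle|\le\sqrt{\vartheta m\|G\|}\;\|\widehat T-T\|_F .$$
By (2), $\mathbb E\|G\|\le1+\mathbb E\|G-I\|_F\le1+\vartheta m/\sqrt{DC}$. Take expectations, apply Cauchy–Schwarz and divide by $\vartheta m$. ∎

### Proof of Theorem 1

Computing covariances shows that $Y_k^{(i)}=\Theta_k/\sqrt3+Z_k^{(i)}$, with independent standard Gaussian $Z_k^{(i)}$. Let $\Delta_k=\Theta_k/\sqrt3-B_k$. It has rank at most $2\vartheta$. The truncated SVD is a best approximation in operator norm, so $\|\Delta_k\|\le2\|Z_k^{(1)}\|$.

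Form the $D\times KC$ matrices $\Delta=[\Delta_1,\dots,\Delta_K]$ and $Z=[Z_1^{(2)},\dots,Z_K^{(2)}]$, and let $A=\Delta\Delta^T$. Then $\mathbb E\operatorname{tr}A\lesssim K\vartheta D$. The third copies are independent of $\Pi$ and $\Delta$, and $\sum_kw_k^2=1$. Therefore
$$\tfrac13\mathbb E\|\widehat T-T\|_F^2=\mathbb E\Big\|(I-\Pi)\sum_kw_k\Delta_k\Big\|_F^2+C\,\mathbb E\operatorname{rank}\Pi .\tag{3}$$

Let $Q$ project onto the row space of $\Delta$. It has rank at most $D$ and is independent of $Z$. For every unit vector $x$,
$$2|x^T\Delta Z^Tx|\le\tfrac12x^TAx+2\|ZQ\|^2 .$$
With $\zeta=2\|ZQ\|^2+\|ZZ^T-KC\,I\|$, this gives
$$\tfrac12A-\zeta I\preceq S\preceq\tfrac32A+\zeta I.\tag{4}$$
By the Gaussian singular value bounds, with probability at least $1-3e^{-u^2/2}$,
$$\zeta\le2(2\sqrt D+u)^2+2\sqrt{KC}(\sqrt D+u)+(\sqrt D+u)^2 .$$
Hence $\mathbb E\zeta\lesssim h$. Taking $u=2\sqrt D$ also gives $\mathbb P(\zeta>41h)\le3e^{-2D}$.

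For the first term of (3), let $Q_k$ project onto the row space of $\Delta_k$, and stack the matrices $w_kQ_k$ vertically into $V$. Then $\sum_kw_k\Delta_k=\Delta V$ and $\|V\|_F^2\le2\vartheta$. By (4),
$$\|(I-\Pi)\Delta V\|_F^2\le2\vartheta\|(I-\Pi)A(I-\Pi)\|\le4\vartheta(82h+\zeta).$$

For the second term, suppose $\zeta\le41h$. By (4), every retained unit eigenvector $x$ has $x^TAx\ge h$, so $\operatorname{rank}\Pi\le\operatorname{tr}A/h$. Since $h^2\ge KDC$,
$$C\,\mathbb E\operatorname{rank}\Pi\lesssim K\vartheta DC/h+CDe^{-2D}\lesssim\vartheta h .$$
Substituting both bounds into (3) proves the theorem. ∎

### Proof of Theorem 2

Suppose an estimator satisfies (1). We may assume $\varepsilon\le1$, and we set $\delta=\varepsilon/10$. Fix an integer $p\ge3/\delta$ large enough that
$$q_1=\lfloor p\alpha_1\rfloor-1,\qquad q_2=p,\qquad q_3=\lfloor p\alpha_2\rfloor-1$$
are positive. We refute Conjecture 1 for $q=q_1+q_2+q_3$ and $\gamma=1/q$.

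Given a hypergraph on $qN$ vertices, set $D=N^p$, $K'=N^{q_1}$ and $C'=N^{q_3}$. For large $N$,
$$K/N^3\le K'\le K/2,\qquad C/N^3\le C'\le C .$$

**Step 1: One Gaussian spike.** Split the vertices into $q$ fixed parts of size $N$, and keep the hyperedges with one vertex in each part. Grouping the parts into blocks of $q_1$, $q_2$ and $q_3$ gives a binary $K'\times D\times C'$ array. A planted clique forces ones on a product set $S\times I\times I'$.

Let $\kappa=\lceil N^{1/2-\gamma}\rceil$. By Chebyshev's inequality, with probability $1-o(1)$ every part contains at least $\kappa/(2q)$ clique vertices. In the planted case we condition on this event.

Let $\mu=1/\log N$ and let $\varphi$ be the standard normal density. Replace each one by an independent draw from $N(\mu,1)$. Replace each zero by an independent draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$, obtained by rejection sampling. The function $2\varphi(x)-\varphi(x-\mu)$ integrates to one. It is negative only where $x>(\log2)/\mu$, so its negative part has mass $e^{-\Omega(\log^2N)}$. Up to total variation $o(1)$, the whole array is therefore standard Gaussian noise plus $\mu$ on the planted set. We work with this ideal law.

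Pad each slice to size $D\times C$ with fresh noise. Apply one uniformly random signed permutation to the rows of all slices, and an independent one to the columns. Split each resulting slice $X_k$ into $(X_k\pm\Xi_k)/\sqrt2$, using fresh standard Gaussian $\Xi_k$. We obtain
$$X_k^{(i)}=\lambda1\{k\in S\}F+Z_k^{(i)},\qquad k\le K',\quad i=1,2,$$
with independent standard noises. In the null case there is no signal. In the planted case, $F$ has rank one and unit norm, it satisfies (2), and $\lambda^2=\mu^2|I||I'|/2$.

Write $g=|S|$. For a constant $c_q>0$, we have $g\ge c_q\sqrt K N^{-5/2}$ and $|I||I'|\ge c_q\sqrt{DC}N^{-5/2}$. Also $\kappa\le\sqrt N$ and $N^3\le D^\delta$. Thus, for large $N$,
$$D^{-\delta}\sqrt K\le g\le\sqrt K,\qquad\lambda\ge D^{-\delta}(DC)^{1/4}.\tag{5}$$
Let $\pi$ be the law of $(g,\lambda,F)$ in the planted case. The reduction can sample from $\pi$ by drawing its own clique vertices and signed permutations. Truncating all rejection loops at polynomial length changes the law by $o(1)$.

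**Step 2: Hiding the spike.** Put $m=\lfloor\sqrt K/2\rfloor$. Assign the matrices $X_k^{(1)}$ to clients by a uniformly random injection, and give pure noise to the other clients. Regard the unknown spike as spike 1 of the first layer. Draw $\vartheta m-1$ further triples from $\pi$.

Place the other $m-1$ spikes of the first layer on uniformly random disjoint sets of clients *outside the image of the injection*. There is room, because $m\sqrt K\le K/2\le K-K'$. These sets avoid the unknown spike, although the reduction does not know $S$. Place the remaining layers as in the spike prior, and add all generated spikes to the clients' matrices.

In the planted case, given all the triples, the sets of the first layer are disjoint and their joint law is invariant under permutations of the clients. They are therefore uniform among disjoint sets of those sizes. Hence the constructed data follow the spike prior, with independent standard noise.

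**Step 3: The test.** Run the estimator on these data and subtract the known spikes:
$$E=\widehat T-\sum_{s\ne1}t_sF_s .$$
Report a clique if $\max_{k\le K'}\langle X_k^{(2)},E\rangle>\|E\|_F\log D$.

The matrix $E$ is independent of the noises $Z_k^{(2)}$. In the null case, the test therefore errs with probability at most $Ke^{-(\log D)^2/2}=o(1)$.

In the planted case, $E=t_1F_1+R$ with $R=\widehat T-T$, and (5) gives $t_1\ge D^{-2\delta}(DC)^{1/4}$. For large $D$ we have $m\ge\sqrt K/3$. Thus (1) and Proposition 2 yield
$$\mathbb E|\langle R,F_1\rangle|\le2D^{-5\delta}(DC)^{1/4},\qquad\mathbb E\|R\|_F^2\le D^{-10\delta}DC .$$
By Markov's inequality, with probability $1-o(1)$ both $|\langle R,F_1\rangle|\le t_1/2$ and $\|R\|_F\le D^{-4\delta}\sqrt{DC}$. On this event,
$$\frac{\lambda\langle F_1,E\rangle}{\|E\|_F}\ge\frac{\lambda t_1/2}{t_1+\|R\|_F}\ge\frac14\min\{D^{1/4-\delta},D^{\delta}\}=\frac{D^\delta}4 .$$
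For $k\in S$, the statistic $\langle X_k^{(2)},E\rangle/\|E\|_F$ equals the left side plus an independent standard normal variable. It exceeds $\log D$ with probability $1-o(1)$.

The test runs in time polynomial in $N$, which contradicts Conjecture 1. ∎

### Proof of Theorem 3

Use the spike prior with
$$g=\lfloor\sqrt{KL}\rfloor,\qquad m=\Big\lceil\frac K{2g}\Big\rceil,\qquad\lambda^2=\frac{\sqrt{DC}}{6L},\qquad F=\frac{uv^T}{\sqrt{DC}},$$
where $u,v$ have independent uniform signs. Then $mg\le K$, $(m-1)g<K/2$, $m\ge\frac12\sqrt{K/L}$ and $t_1^2\ge\sqrt{DC}/24$.

Let $r=r(\widehat T)$ and $f=\widehat T-\sum_{s\ne1}t_sF_s$. Condition on all spikes except the first, and write $(S,F)=(S_1,F_1)$. The set $S$ is then a uniform $g$-subset of more than $K/2$ available clients.

Let $\mathbb E_0$ refer to the data with the first spike removed. This is an admissible parameter, so $\mathbb E_0\|f\|_F^2\le r$. Restoring the spike has likelihood ratio
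$$\prod_{k\in S}(1+\psi_k^F),\qquad\psi_k^F=e^{\lambda\langle F,Z_k\rangle-\lambda^2/2}-1 .$$
The $\psi_k^F$ are centered and independent across clients, and $\mathbb E_0[\psi_k^F\psi_k^{F'}]=e^{\lambda^2\langle F,F'\rangle}-1$.

Expand the product. Terms with more than $L$ factors are orthogonal to $f$. Cauchy–Schwarz therefore gives
$$\big(\mathbb E\langle f,F\rangle\big)^2\le r\,\mathbb E\Big[\langle F,F'\rangle\sum_{j=0}^L\binom{|S\cap S'|}{j}\big(e^{\lambda^2\langle F,F'\rangle}-1\big)^j\Big],\tag{6}$$
where $(S',F')$ is an independent copy of $(S,F)$.

The term $j=0$ vanishes, and $\mathbb E\binom{|S\cap S'|}{j}\le(2g^2/K)^j/j!\le(2L)^j/j!$. Write $\langle F,F'\rangle=x/\sqrt{DC}$. Here $x=\xi\eta$ for independent sums of signs $\xi,\eta$, each normalized to variance one. Using $|e^z-1|\le|z|e^{|z|}$, the expectation on the right of (6) is at most
$$\frac{\mathbb E\big[|x|e^{|x|/6}(e^{|x|/3}-1)\big]}{\sqrt{DC}}\le\frac{\mathbb E[x^2e^{|x|/2}]}{3\sqrt{DC}}\le\frac{\mathbb E[\xi^2e^{\xi^2/4}]\,\mathbb E[\eta^2e^{\eta^2/4}]}{3\sqrt{DC}}\le\frac{8}{3\sqrt{DC}} .$$
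The last step holds because the even moments of $\xi$ and $\eta$ are at most the Gaussian ones.

Now average over the other spikes. Since $\langle f,F_1\rangle=t_1+\langle\widehat T-T,F_1\rangle$, Proposition 2 gives
$$\frac{\sqrt{DC}}{24}\le t_1^2\le2r\Big(\frac1{\vartheta m}+\frac4{\sqrt{DC}}\Big).$$
Rearranging proves the theorem. ∎

### Proof of Theorem 4

**Upper bound.** Let $\|\cdot\|_{(2\vartheta)}$ be the sum of the $2\vartheta$ largest singular values. For $A=(A_1,\dots,A_K)$ and $1\le a\le C$, define
$$\mathcal N_0(A)=\frac{\|\sum_kw_kA_k\|}{\sqrt D},\qquad\mathcal N_a(A)=\frac1{\sqrt{a\vartheta D}}\sup_{U,V}\sum_kw_k\|U^TA_kV\|_{(2\vartheta)} .$$
The supremum is over $U\in\mathbb R^{D\times a}$ and $V\in\mathbb R^{C\times a}$ of operator norm at most one. Let $\mathcal N=\max_{0\le a\le C}\mathcal N_a$, which is a norm.

Take $A=Z$ and fix $U,V$. The sum has mean at most $4\vartheta\sqrt{Ka}\le4\sqrt{a\vartheta D}$, and is $\sqrt{2\vartheta}$-Lipschitz in $Z$. It is a seminorm in each of $U$ and $V$. Its supremum is therefore at most twice its maximum over a pair of $1/4$-nets, which contain at most $9^{2aD}$ pairs. Gaussian concentration gives $\mathbb E\mathcal N_a(Z)\lesssim1$. Also $\mathbb E\mathcal N_0(Z)\le2$. These at most $D+1$ functions are all $\sqrt{2/D}$-Lipschitz, so $\mathbb E\mathcal N(Z)^2\lesssim1$.

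Let $\widehat\Theta$ minimize $\mathcal N(Y-A)$ over tuples with all ranks at most $\vartheta$, and put $\widehat T=\sum_kw_k\widehat\Theta_k$. Then $\Delta=\widehat\Theta-\Theta$ has $\mathcal N(\Delta)\le2\mathcal N(Z)$, and each $\Delta_k$ has rank at most $2\vartheta$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\widehat T-T$. Taking $U,V$ to be its top $a$ singular vectors gives
$$as_a\le\sum_kw_k\operatorname{tr}(U^T\Delta_kV)\le\sqrt{a\vartheta D}\,\mathcal N(\Delta).$$
Together with $\mathcal N_0$, this yields $s_a^2\le D\min\{1,\vartheta/a\}\,\mathcal N(\Delta)^2$. At most $2K\vartheta$ of the $s_a$ are nonzero. Summing proves the upper bound.

**Lower bound.** Now $C=D=K\vartheta$. Since $r\ge\vartheta D$ always holds, we may assume that $K$ exceeds a large absolute constant.

Set $a_j=4^j\vartheta$, and let $J$ be the largest integer with $a:=\sum_{j=1}^Ja_j\le\vartheta\sqrt K$. Then $J\gtrsim\log K$ and $a^2\le\vartheta D$. Let $\Pi_1,\dots,\Pi_J$ project onto disjoint coordinate blocks of $\mathbb R^D$ of sizes $a_j$, and put $\Pi=\sum_j\Pi_j$.

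For each client $k$ and scale $j$, independently draw $G_{kj}\in\mathbb R^{D\times\vartheta}$ with uniformly random orthonormal columns in block $j$. Define
$$X_k=\sum_ja_j^{1/4}G_{kj},\qquad\Gamma=\Big[\sum_ja_j^{1/2}G_{1j},\ \dots,\ \sum_ja_j^{1/2}G_{Kj}\Big].$$
By Proposition 1(b), the $D\times D$ matrix $\Gamma$ is 3-subgaussian. A pair of $1/4$-nets shows that the event $\mathcal G=\{\|\Gamma\|\le12\sqrt D\}$ has probability at least $1-9^{2D}e^{-6D}\ge1/2$.

The point of the next lemma is that its constant does not grow with $J$.

***Lemma 1:*** Let $X'$ be an independent copy of $X$, let $O$ be an independent uniform orthogonal matrix, and put $\xi_O=(X_k^TOX_k')_{k\le K}$. For an absolute constant $v$,
$$\mathbb E\big[1_{\mathcal G}\,e^{\|\xi_O\|_F^2/(4v)}\big]\le2^{\vartheta D}.$$

*Proof:* Fix $\vartheta\times\vartheta$ matrices $A=(A_k)$. Multiplying all $G_{kj}$ of one client on the right by the same orthogonal matrix preserves their law and the event $\mathcal G$. The same invariance holds for $X'$. We may thus assume that each $A_k$ is diagonal and nonnegative.

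Index the diagonal entries $t_s$, and the corresponding columns $x_s,x_s',\gamma_s$ of $X,X',\Gamma$, by $s\le D$. Then
$$\langle A,\xi_O\rangle=\sum_st_s\langle y_s,x_s'\rangle,\qquad y_s=\Pi O^Tx_s .$$

Let $b=120$. Call scale $j$ *low* for $s$ if $\sqrt{a_j}\le bt_s$, and *high* otherwise. Split $x_s=x_s^-+x_s^+$ into its low and high scales, and split $x_s'$ in the same way. Summing geometric series gives
$$\|x_s^-\|^2=\|x_s'^-\|^2\le2bt_s,\qquad t_s\sum_{j\text{ high}}a_j^{-1/2}\le2/b .\tag{7}$$

The low part of $x_s'$ contributes at most $t_s\|y_s\|\sqrt{2bt_s}\le b^2t_s^2+t_s\|y_s\|^2/(2b)$. By Proposition 1(b), the sum of the high parts has log moment generating function, given $X$ and $O$, at most
$$\frac32\sum_s\sum_{j\text{ high}}t_s^2a_j^{-1/2}\|\Pi_jy_s\|^2\le\frac3{2b}\sum_st_s\|y_s\|^2 .$$
Consequently
$$\log\mathbb E_{X'}e^{\langle A,\xi_O\rangle}\le b^2\|A\|_F^2+\frac2b\sum_st_s\|y_s\|^2 .\tag{8}$$

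Since $x_s^+=\sum_{j\text{ high}}a_j^{-1/4}\Pi_j\gamma_s$, Cauchy–Schwarz and (7) give, on $\mathcal G$ and for every $z$,
$$\sum_st_s\langle z,x_s^+\rangle^2\le\frac2b\sum_j\|\Gamma^T\Pi_jz\|^2\le\frac{288D}b\|\Pi z\|^2 .$$
Apply this to the columns of $O\Pi$, and use (7) for $x_s^-$. We obtain
$$\sum_st_s\|y_s\|^2\le4b\|A\|_F^2+\frac{576D}b\|\Pi O\Pi\|_F^2 .$$
On $\mathcal G$, the right side of (8) is therefore at most $(b^2+8)\|A\|_F^2+\frac D{12}\|\Pi O\Pi\|_F^2$.

The array $\Pi O\Pi$ is $(3/D)$-subgaussian in dimension $a^2$. By Proposition 1(a),
$$\mathbb E[1_{\mathcal G}e^{\langle A,\xi_O\rangle}]\le2^{a^2/2}e^{(b^2+8)\|A\|_F^2}.$$
Apply Proposition 1(a) again, with $v=2(b^2+8)$ and dimension $K\vartheta^2=\vartheta D$. ∎

We now define the prior. Condition $X$ on $\mathcal G$, draw independent uniform orthogonal matrices $U,V$, and set
$$\Theta_k=\beta\,UX_kX_k^TV^T,\qquad\beta^2=1/(8v).$$
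These matrices have rank at most $\vartheta$. Put $B=\sum_ja_j^{-1/2}\Pi_j$ and $M=UBV^T/\sqrt J$, so that $\|M\|_F=1$. Since $\langle X_kX_k^T,B\rangle=\vartheta J$,
$$\langle T,M\rangle=\nu:=\beta\vartheta\sqrt{KJ}.$$
Before conditioning, the $X_kX_k^T$ are independent with mean $\vartheta B$, and $\|X_kX_k^T\|_F^2\le4\vartheta a_J\le K\vartheta^2$. Conditioning costs at most a factor of two, so $\mathbb E\|T\|_F^2\le4\nu^2$.

It remains to show that the data reveal little about $M$. Let $(\Theta',M')$ be an independent draw from the prior. Then
$$H:=\sum_k\langle\Theta_k,\Theta_k'\rangle=\beta^2\langle\xi_{U^TU'},\xi_{V^TV'}\rangle .$$
Using $2H\le\beta^2(\|\xi_{U^TU'}\|_F^2+\|\xi_{V^TV'}\|_F^2)$, Cauchy–Schwarz and Lemma 1, we get $\mathbb Ee^{2H}\le4\cdot2^{\vartheta D}$.

Moreover, $\langle M,M'\rangle=\langle U,M'VB\rangle/\sqrt J$ and $\|M'VB\|_F^2\le\|B\|^2=1/(4\vartheta)$. By Proposition 1(b), the event $\mathcal B=\{\langle M,M'\rangle>1/32\}$ has probability at most $e^{-J\vartheta D/1536}$.

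Let $\Lambda_\Theta(Y)$ be the likelihood ratio against pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Put
$$\Lambda=\mathbb E_\Theta\Lambda_\Theta,\qquad\Psi=\mathbb E_{\Theta,\Theta'}[1_{\mathcal B}\Lambda_\Theta\Lambda_{\Theta'}]\le\Lambda^2 ,$$
where the expectations include all variables of the prior. Two independent posterior draws fall in $\mathcal B$ with probability $\Psi/\Lambda^2$. Also $\Psi/\Lambda\le\sqrt\Psi$ and $\mathbb E_0\Psi=\mathbb E[1_{\mathcal B}e^H]$. Hence
$$\mathbb E\big\|\mathbb E[M\mid Y]\big\|_F^2\le\frac1{32}+\mathbb E_0\frac\Psi\Lambda\le\frac1{32}+\big(\mathbb P(\mathcal B)\,\mathbb Ee^{2H}\big)^{1/4}\le\frac1{16},$$
once $J$ exceeds an absolute constant.

Finally, let $\rho^2=\mathbb E\|\widehat T-T\|_F^2$ under this prior. Then $(\mathbb E\|\widehat T\|_F^2)^{1/2}\le2\nu+\rho$, and
$$\nu=\mathbb E\langle T-\widehat T,M\rangle+\mathbb E\big\langle\widehat T,\mathbb E[M\mid Y]\big\rangle\le\rho+\tfrac14(2\nu+\rho).$$
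Thus $r(\widehat T)\ge\rho^2\ge4\nu^2/25\gtrsim\vartheta D\log K$. ∎
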